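# Reversible Weak Dominance and the Limits of Order Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much can be eliminated from a finite strategic game if the result must not depend on the order of elimination. We introduce *reversible weak dominance*, which strictly extends the nice weak dominance of Marx and Swinkels. Combined with the removal of redundant strategies, it is order independent, up to renaming, in all finite games.

We then prove a converse. It concerns rules that remove strictly dominated and redundant strategies, treat the opponents' joint strategies as states, and satisfy three axioms that hold for weak dominance itself: privacy, invariance and monotonicity. If such a rule is order independent in all finite games, then either it is strict dominance by mixed strategies or it lies between nice and reversible weak dominance. For generic utilities on a deterministic game form this leaves just two procedures, iterated strict and iterated weak dominance.

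## 1 Introduction

### 1.1 Preliminaries

All games $G=(S_1,\dots,S_n,p_1,\dots,p_n)$ in this paper are finite. We write $G\sim G'$ if the two games differ only in the names of the strategies. The probability distributions on a finite set $X$ form the set $\Delta(X)$.

We describe dominance from the position of one player. A **problem** is a triple $P=(X,\Omega,p)$, where

- $X$ is a finite non-empty set of **strategies**,
- $\Omega$ is a finite non-empty set of **states**,
- $p:X\times\Omega\to\mathbb R^d$ for some $d\ge1$.

The first coordinate of $p$ is the player's own payoff and is denoted by $u$. The other coordinates are the payoffs of the other players. We extend $p$ bilinearly to mixed strategies $\sigma\in\Delta(X)$ and **beliefs** $\mu\in\Delta(\Omega)$. The **row** of $x$ is $p(x,\cdot)$. Removing a strategy $y$ gives the problem $P-y$, and keeping only the states in a non-empty set $T$ gives $P|T$.

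In a game, the problem of player $i$ has strategies $S_i$ and states $S_{-i}$. Its payoff vector is $p_i$ followed by the remaining payoff functions.

Let $x\in X$ and $\sigma\in\Delta(X\setminus\{x\})$. Call a state $\omega$ a **tie** if $u(\sigma,\omega)=u(x,\omega)$. We say that $x$ is

- **redundant** if $p(\sigma,\cdot)=p(x,\cdot)$ for some such $\sigma$;
- **strictly dominated** by $\sigma$ if $u(\sigma,\omega)>u(x,\omega)$ for all $\omega$;
- **weakly dominated** by $\sigma$ if $u(\sigma,\cdot)\ge u(x,\cdot)$ and some state is not a tie;
- **nicely dominated** by $\sigma$ if it is weakly dominated by $\sigma$ and $p(\sigma,\omega)=p(x,\omega)$ at every tie $\omega$.

An **elimination rule**, or simply a rule, assigns to each problem $P$ a set $D(P)\subseteq X$. We require that $D$ respects renamings of strategies and states, and that $D(P)=\emptyset$ when $|X|=1$. We also require that $D(P)$ contains all redundant strategies and all strategies strictly dominated by a pure strategy. Inclusions between rules are meant for all problems.

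Strict, nice and weak dominance by mixed strategies give the rules
$$\mathit{SM}\subseteq \mathit{NWM}\subseteq \mathit{WM}.$$
By our convention *each of them also removes redundant strategies*. Apt [2004] writes $\mathit{SM}\cup\mathit{PEM}$, and so on, for these combinations.

We write $G\Rightarrow_D G'$ if $G'$ results from removing one strategy that $D$ allows some player to remove. A **normal form** of $G$ is a game reachable from $G$ in which no further step is possible. The rule $D$ is **order independent** if, for every game, any two of its normal forms are $\sim$-equivalent.

### 1.2 Background

Weak dominance is not order independent. The known positive results include the following.

- Strict dominance is order independent. See Gilboa, Kalai and Zemel [1990] for pure strategies and Osborne and Rubinstein [1994] for mixed ones. Dufwenberg and Stegeman [2002] treat infinite games.
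- Marx and Swinkels [1997] proved that nice weak dominance is order independent up to redundant strategies and renaming. They deduced the same for weak dominance in games where a player's indifference is shared by the others. See also Østerdal [2005].
- Chen and Micali [2013] proved a related result for dominance in extensive games.
- Apt [2004] derived the theorems on finite strategic games uniformly from Newman's Lemma. He also covered the unary dominance of Börgers [1993] and several combinations of dominance relations. Further general criteria appear in Apt [2011] and in Luo, Qian and Qu [2020].

Every relation in the concluding table of Apt [2004] is contained in $\mathit{NWM}$. We know of no earlier result that says whether order independence has to stop there, or where it does stop.

### 1.3 Motivation

We answer both questions for a class of rules that includes $\mathit{SM}$, $\mathit{NWM}$ and $\mathit{WM}$. The answer involves a new notion.

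**Definition 1.1.** A strategy $x$ is **reversibly dominated** if it is weakly dominated by some $\sigma$ and there is $\rho\in\Delta(X\setminus\{x\})$ such that
$$\operatorname{supp}\sigma\subseteq\operatorname{supp}\rho\qquad\text{and}\qquad p(\rho,\omega)=p(x,\omega)\ \text{ at every tie }\omega\text{ of }x\text{ and }\sigma .$$
The rule $\mathit{RWM}$ removes the reversibly dominated and the redundant strategies.

The condition on supports says that $\rho=\alpha\sigma+(1-\alpha)\tau$ for some $\tau$ and some $\alpha>0$. So at the ties a switch from $x$ to $\sigma$ may affect the other players, provided a switch to $\tau$ has the opposite effect. Nice dominance is the case $\rho=\sigma$.

Consider the game
$$\begin{array}{c|cc} & c_1 & c_2\\ \hline a & 0,0 & 3,1\\ x & 0,1 & 2,0\\ b & 0,2 & 0,3\end{array}$$
Here $\mathit{NWM}$ removes nothing. Both columns and the row $a$ are unique best replies. No mixture of $a$ and $x$ reproduces $b$ at $c_1$. The only mixture of $a$ and $b$ that reproduces $x$ at $c_1$ is $\frac12a+\frac12b$, which is worse than $x$ at $c_2$.

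However, $x$ is reversibly dominated, with $\sigma=a$ and $\rho=\frac12a+\frac12b$. After its removal $c_1$ is strictly dominated, and then so is $b$. Hence $\mathit{RWM}$ solves the game.

We call a rule **standard** if it satisfies three axioms, stated precisely in Section 3.

- *Privacy*: the others' payoffs are used only to recognize when two choices have the same consequences.
- *Invariance*: adding mixtures of existing strategies or states changes nothing.
- *Monotonicity*: a dominated strategy is not rescued by more or better alternatives.

**Main Theorem.**

1. *$\mathit{RWM}$ is standard and order independent.*
2. *Let $D$ be a standard rule. Suppose that in every finite game, with any number of players, all normal forms have the same set of payoff vectors. Then $D$ is order independent, and*
$$D=\mathit{SM}\qquad\text{or}\qquad \mathit{NWM}\subseteq D\subseteq\mathit{RWM}.$$
3. *Infinitely many standard order independent rules lie between $\mathit{NWM}$ and $\mathit{RWM}$.*

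So the theorem of Marx and Swinkels can be strengthened, and among standard rules the strengthening is final.

Part 2 does not assume that $D$ is a form of weak dominance, or that it compares strategies in pairs. Order independence forces it to remove only weakly dominated or redundant strategies. Moreover, if it goes beyond strict dominance in a single problem, it must remove all nicely dominated strategies in all problems.

The proofs draw on several known ideas. The use of Newman's Lemma follows Apt [2004]. We describe the retained strategies as maxima of a family of orders, as Aizerman and Malishevski [1981] did for choice functions. Our orders are variants of the lexicographic beliefs of Blume, Brandenburger and Dekel [1991]. The distinction between equal payoffs and equal consequences in lexicographic choice appears in Mailath, Samuelson and Swinkels [1997]. Axiomatic arguments that duplicate and mix rows or columns go back at least to Milnor [1954]; see also Brandl and Brandt [2024].

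### 1.4 Organization of the paper

Section 2 gives two conditions sufficient for order independence, and Section 3 states the axioms. Section 4 proves parts 1 and 3 of the Main Theorem.

Part 2 takes three sections. In Section 5 we show that the two conditions are necessary for standard rules. In Section 6 we establish the gap above strict dominance, and in Section 7 the upper bound.

Section 8 deals with generic games. Section 9 shows that the upper bound needs each of the axioms.

## 2 Abstract Reduction Systems

We use the following form of the lemma of Newman [1942]. It is due to Huet [1980] and appears as Lemma 7.1 in Apt [2004].

**Lemma 2.1 ($\sim$-Newman).** *Let $\to$ be a relation and $\sim$ an equivalence relation on a set. Suppose that*

- *there is no infinite $\to$ sequence;*
- *if $a\to b$ and $a\to c$, then $b\to^*b'$ and $c\to^*c'$ for some $b'\sim c'$;*
- *if $a\sim b$ and $a\to a'$, then $b\to b'$ for some $b'\sim a'$.*

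*Then any two normal forms of an element are $\sim$-equivalent.*

We say that a rule $D$

- is **hereditary** if $D(P)\subseteq D(P|T)$ for all $P$ and $T$;
- has the **exchange property** if $x\in D(P-y)$ whenever $x,y\in D(P)$ have different rows.

The next lemma is the usual argument, phrased for our rules.

**Lemma 2.2 (Sufficiency).** *A hereditary rule with the exchange property is order independent.*

**Proof.** The first and third assumptions of Lemma 2.1 hold because games are finite and rules respect renamings. For the second, suppose that distinct strategies $x$ and $y$ can each be removed from $G$.

If they belong to different players, each remains removable after the removal of the other, since the rule is hereditary. If they belong to one player and have different rows, the same holds by the exchange property. If they belong to one player and have equal rows, the two resulting games are $\sim$-equivalent. $\Box$

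## 3 Standard Rules

For rows $z,z'\in(\mathbb R^d)^\Omega$ write $z\preceq z'$ if in every state $\omega$ either $z(\omega)=z'(\omega)$ or $z(\omega)_1<z'(\omega)_1$. A rule $D$ is **standard** if it satisfies the following axioms.

**Privacy.** Let $P=(X,\Omega,p)$ and $P'=(X,\Omega,p')$, possibly with payoff vectors of different lengths. Suppose that

- $u'(x,\omega)=a\,u(x,\omega)+b_\omega$ for some $a>0$ and some numbers $b_\omega$, and
- for all $\omega$ and all $\sigma,\tau\in\Delta(X)$ we have $p(\sigma,\omega)=p(\tau,\omega)$ iff $p'(\sigma,\omega)=p'(\tau,\omega)$.

Then $D(P)=D(P')$.

**Invariance.** Adding a state with payoffs $p(\cdot,\mu)$, where $\mu$ is a belief, does not change $D(P)$. Adding a strategy with row $p(\sigma,\cdot)$, where $\sigma\in\Delta(X\setminus\{x\})$, does not change whether $x\in D(P)$.

**Monotonicity.** Let $P=(X,\Omega,p)$ and $P'=(X',\Omega,p')$ both contain $x$, with the same row. Suppose that for every $y\in X\setminus\{x\}$ there is $y'\in X'\setminus\{x\}$ with $p(y,\cdot)\preceq p'(y',\cdot)$. If $x\in D(P)$ and $x$ is not redundant in $P$, then $x\in D(P')$.

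Privacy expresses that reasoning about what the opponents want enters through the iteration, and not within a single step. Invariance is modelled on the requirement of Kohlberg and Mertens [1986]. In particular, it allows us to repeat states.

A redundant strategy stays redundant when strategies are added. So monotonicity gives
$$x\in D(Y',\Omega,p)\ \text{ and }\ Y'\subseteq Y\quad\text{imply}\quad x\in D(Y,\Omega,p). \tag{1}$$

It is immediate from the definitions that $\mathit{SM}$ and $\mathit{WM}$ are standard. The axioms also admit much stronger rules. One of them removes $x$ if it is redundant or if, for some $\sigma$, the largest gain from switching to $\sigma$ exceeds the largest loss.

Dominance notions based on pure strategies are not invariant. Rules that require beliefs about different opponents to be independent are outside our setting, since the set of states carries no product structure.

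## 4 Reversible Weak Dominance

We first describe the strategies that $\mathit{RWM}$ retains. Fix a problem $P=(X,\Omega,p)$.

For $T\subseteq\Omega$ let $\mathcal L(T)$ be the space of linear functionals on $(\mathbb R^d)^\Omega$ that depend only on the states in $T$. Thus $\mathcal L(\emptyset)=\{0\}$. For $\mu\in\mathbb R^\Omega_{\ge0}$ put
$$U_\mu(z):=\sum_{\omega}\mu(\omega)\,z(\omega)_1 .$$

A **scheme** is a finite sequence of **steps** $(\mu_k,w_k)$, $k=1,\dots,m$, such that
$$\mu_k\in\mathbb R^\Omega_{\ge0},\qquad w_k\in\mathcal L(T_{k-1}),\qquad\text{where }\ T_k:=\bigcup_{j\le k}\operatorname{supp}\mu_j .$$
Step $k$ is a **trade-off** if $\mu_k\ne0$ and $w_k\neq0$.

Put $\ell_k:=U_{\mu_k}+w_k$. A vector $z$ is **negative** if $(\ell_1(z),\dots,\ell_m(z))$ has a non-zero entry and the first such entry is negative. Negative vectors are closed under sums and positive multiples.

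Given $x$, write $z_\sigma:=p(\sigma,\cdot)-p(x,\cdot)$. The scheme **selects** $x$ if $z_y$ is negative for every strategy $y\neq x$.

Informally, the player applies a list of criteria in turn. Without trade-offs, each criterion is either her expected payoff or an arbitrary way of breaking ties on the states she has already considered. A trade-off adds the two kinds of criteria together.

For $r\in\{0,1,\dots,\infty\}$ let $E_r(P)$ be the set of strategies that are selected by no scheme with at most $r$ trade-offs. Then $E_\infty\subseteq\dots\subseteq E_1\subseteq E_0$.

**Lemma 4.1 (Duality).** *$E_0=\mathit{RWM}$ and $E_\infty=\mathit{NWM}$.*

**Proof.** Call a pair $\sigma,\rho\in\Delta(X\setminus\{x\})$ a *witness* if $u(\sigma,\cdot)\ge u(x,\cdot)$, $\operatorname{supp}\sigma\subseteq\operatorname{supp}\rho$, and $z_\rho$ vanishes on the set $Z$ of ties of $x$ and $\sigma$. When $Z=\Omega$, a witness shows that $x$ is redundant. So $x\in\mathit{RWM}(P)$ iff a witness exists, and $x\in\mathit{NWM}(P)$ iff one exists with $\sigma=\rho$.

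*A witness excludes selection.* Suppose that $(\sigma,\rho)$ is a witness and that a scheme selects $x$. Suppose also that the scheme has no trade-offs, or that $\sigma=\rho$. We show by induction on $k$ that
$$T_k\subseteq Z\qquad\text{and}\qquad \ell_k(z_y)=0\ \text{ for all }y\in\operatorname{supp}\rho .$$
This contradicts the negativity of these $z_y$.

Assume the claim for the steps before $k$. Then $\ell_k(z_y)\le0$ for all $y\in\operatorname{supp}\rho$, and so $\ell_k(z_\sigma)\le0$.

If $\mu_k\ne0$, then $w_k(z_\sigma)=0$. Indeed, either $w_k=0$, or $z_\sigma=z_\rho$ vanishes on $T_{k-1}\subseteq Z$. So $U_{\mu_k}(z_\sigma)\le0$, which forces $\operatorname{supp}\mu_k\subseteq Z$.

In all cases, therefore, $T_k\subseteq Z$ and $\ell_k\in\mathcal L(Z)$. Hence $\ell_k(z_\rho)=0$. This is a positive combination of the non-positive numbers $\ell_k(z_y)$, $y\in\operatorname{supp}\rho$, so all of them are zero.

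*Failure of selection yields a witness.* Let $x\in E_r(P)$, where $r\in\{0,\infty\}$. We build a scheme, starting from the empty one. At each stage let $T$ be the union of the supports of the $\mu_k$ chosen so far. Let $Y$ be the set of $y\ne x$ such that all $\ell_k(z_y)$ so far are zero.

As long as possible, append a step whose functional is non-positive on all $z_y$, $y\in Y$, and which shrinks $Y$ or enlarges $T$. If $r=0$, do not use trade-offs. The process stops after at most $|X|+|\Omega|$ steps. For $y\neq x$ outside $Y$ the vector $z_y$ is negative. Since $x$ is not selected, the final $Y$ is non-empty.

No $w\in\mathcal L(T)$ is non-positive on all $z_y$, $y\in Y$, and negative on one of them. By Stiemke's theorem of the alternative there is a distribution $\rho$ with support $Y$ such that $z_\rho$ vanishes on $T$. If $T=\Omega$, then $(\rho,\rho)$ is a witness. So assume $T\ne\Omega$.

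*Case 1.* $r=0$.

No $\mu\ge0$ with positive weight outside $T$ has $U_\mu(z_y)\le0$ for all $y\in Y$. By Farkas' Lemma there is $\sigma\in\Delta(Y)$ with $u(\sigma,\cdot)\ge u(x,\cdot)$, strictly so outside $T$. Then $(\sigma,\rho)$ is a witness.

*Case 2.* $r=\infty$.

No non-zero $\mu\ge0$ supported outside $T$ and no $w\in\mathcal L(T)$ satisfy $(U_\mu+w)(z_y)\le0$ for all $y\in Y$. By Farkas' Lemma there is $\sigma\in\Delta(Y)$ such that $z_\sigma$ vanishes on $T$ and $u(\sigma,\omega)>u(x,\omega)$ outside $T$. Then $(\sigma,\sigma)$ is a witness. $\Box$

**Theorem 4.2 (Reversible Elimination).** *Each $E_r$ is a standard, order independent rule. In particular this holds for $\mathit{RWM}$ and $\mathit{NWM}$.*

**Proof.** The empty scheme selects the only strategy of a one-strategy problem, and $\mathit{NWM}\subseteq E_r$. So $E_r$ is a rule. It is hereditary, since a scheme for $P|T$ is also a scheme for $P$.

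For the exchange property, let $x,y\in E_r(P)$ have different rows. Suppose that a scheme with at most $r$ trade-offs selects $x$ in $P-y$. Append a step $(\mu,0)$ with $\mu$ of full support, and then a step $(0,w)$ with $w(z_y)\ne0$. Now $z_y$ or $-z_y$ is negative. In the first case the new scheme selects $x$ in $P$, and in the second it selects $y$. Both are impossible. So $E_r$ is order independent by the Sufficiency Lemma 2.2.

It remains to check the axioms.

*Privacy.* Let $P,P'$ be as in the axiom, and define $z'_y$ from $p'$. A non-trivial linear relation among the vectors $z'_y(\omega)$ is, after scaling, an equality $p'(\sigma,\omega)=p'(\tau,\omega)$. It therefore also holds among the $z_y(\omega)$. So for each $\omega$ some linear map sends $z'_y(\omega)$ to $z_y(\omega)$ for all $y$.

Given a scheme that selects $x$ in $P$, compose each $w_k$ with these maps and divide each $\mu_k$ by $a$. The result selects $x$ in $P'$ and has no more trade-offs. The converse is symmetric.

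*Invariance.* Suppose that a state $t$ is added for the belief $\nu$. Every old scheme is a scheme for the new problem. Conversely, in a scheme for the new problem substitute $\sum_\omega\nu(\omega)z(\omega)$ for $z(t)$. Whenever $t$ received weight, all states in $\operatorname{supp}\nu$ now do. So we get a scheme for the old problem that selects the same strategy and has no more trade-offs. The clause on added strategies holds because mixtures of negative vectors are negative.

*Monotonicity.* Let $z\preceq z'$. Consider the first step at which $\mu_k$ gives weight to a state where $z$ and $z'$ differ. The earlier functionals vanish on $z-z'$, and $\ell_k(z-z')=U_{\mu_k}(z-z')<0$. If there is no such step, all the functionals vanish on $z-z'$. So for $P,P'$ as in the axiom, a scheme that selects $x$ in $P'$ selects it in $P$. $\Box$

Several strategies may also be removed at once, provided their witnesses use only retained strategies. The same witnesses then justify removing them one at a time.

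The construction in Lemma 4.1 decides whether $x\in\mathit{RWM}(P)$: this holds iff the final $Y$ is non-empty. Each step is found by linear programs that depend only on $P$, $Y$ and $T$. So for a game given by rational payoff tables, an $\mathit{RWM}$ normal form can be computed in polynomial time.

**Theorem 4.3 (Hierarchy).** *$E_m\ne E_{m-1}$ for every integer $m\ge1$.*

**Proof.** Take the states $0,\dots,m$ and payoff vectors in $\mathbb R^2$. Let $x$ have the zero row. For $j=1,\dots,m$ add strategies $a_j,b_j$ whose rows are zero except for
$$\begin{array}{c|cc} & \text{state }j-1 & \text{state }j\\ \hline a_j & (0,1) & (1,0)\\ b_j & (0,-1) & (-2,0)\end{array}$$
The functional $z(0)_1$, followed by $z(j)_1-\frac32z(j-1)_2$ for $j=1,\dots,m$, gives a scheme with $m$ trade-offs that selects $x$.

Now take any scheme that selects $x$, and fix $j\ge1$. The vector $z_{a_j}+z_{b_j}$ is negative and vanishes outside state $j$. So there is a first step $k_j$ that gives weight to state $j$.

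At earlier steps the values on $z_{a_j}$ and $z_{b_j}$ are opposite. Since both vectors are negative, these values are all zero. Hence $\ell_{k_j}(z_{a_j})\le0$.

But $U_{\mu_{k_j}}(z_{a_j})>0$, so $w_{k_j}(z_{a_j})<0$. Thus step $k_j$ is a trade-off, and state $j-1$ received weight before it. It follows that $k_1<\dots<k_m$, so $x\in E_{m-1}(P)\setminus E_m(P)$. $\Box$

This proves parts 1 and 3 of the Main Theorem.

## 5 Necessary Conditions for Order Independence

We now reverse the Sufficiency Lemma. The idea is to let two additional players choose the state. Their payoffs allow them to discard the states outside a given set at any moment, and no other states.

**Theorem 5.1 (Characterization).** *For a standard rule $D$ the following are equivalent.*

1. *$D$ is order independent.*
2. *For every game, all its normal forms have the same set of payoff vectors.*
3. *$D$ is hereditary and has the exchange property.*

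**Proof.** Clearly 1 implies 2, and 3 implies 1 by Lemma 2.2. Assume 2.

Given a problem $P=(X,\Omega,p)$, a set $T\subseteq\Omega$ and a state $t\in T$, we define a game $\Gamma=\Gamma(P,T,t)$ with $d+2$ players. Player 1 chooses $x\in X$, and players $2,\dots,d$ have one strategy each. Player A chooses $\omega\in\Omega$ and player B chooses $\omega'\in T$. The first $d$ players receive $p(x,\omega)$. Both A and B receive
$$\begin{cases}-1&\text{if }\omega\notin T,\\ 0&\text{if }\omega\in T\text{ and }\omega\ne\omega',\\ 1&\text{if }\omega=\omega'\ne t,\\ 2&\text{if }\omega=\omega'=t.\end{cases}$$
Let $\Gamma[Y,\Omega']$ be the game in which player 1 is confined to $Y$ and A to $\Omega'$. We note two facts.

(a) $\Gamma[Y,\Omega]\Rightarrow_D^*\Gamma[Y,T]$, since for A the strategy $t$ strictly dominates every strategy outside $T$.

(b) In $\Gamma[Y,\Omega']$ player 1 can remove exactly the strategies in $D(Y,\Omega',p)$. Indeed, her problem arises from $(Y,\Omega',p)$ by repeating states and appending coordinates that do not depend on her strategy. So invariance and privacy apply.

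*Step 1. A strategy that is the unique best reply to some state is never removable.*

Let $x$ be the unique best reply to $t$ in $P$, and consider $\Gamma(P,\{t\},t)$. By (a) and strict dominance it has a normal form in which player 1 receives $u(x,t)$. If $x\in D(P)$, then by (b) and (a) it also reduces to $\Gamma[X\setminus\{x\},\{t\}]$, where she always receives less. This contradicts 2.

In $\Gamma[Y,T]$ every strategy of A or B is the unique best reply to the same choice by the other. So Step 1 gives a third fact.

(c) In $\Gamma[Y,T]$ only player 1 can remove a strategy.

*Step 2. Let $x\in D(P)$, and suppose that no other strategy has the same row as $x$ in $P|T$. Suppose that successive removals allowed by $D$ lead from $P|T$ to $(Y,T,p)$, where $x\in Y$. Then $x\in D(Y,T,p)$.*

We first arrange that a single state distinguishes $x$ from all other strategies. Replace $p(y,\omega)$ by a longer vector, consisting of $u(y,\omega)$ and one block of length $d$ for each state. The block of $\omega$ contains $p(y,\omega)$, and the other blocks are zero. Then add the uniform mixture $t$ of the states of $T$ to both $\Omega$ and $T$.

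By privacy and invariance these changes affect none of the sets $D(Y',\Omega,p)$ and $D(Y',T,p)$, where $Y'\subseteq X$. After them, $p(y,t)\neq p(x,t)$ for all $y\ne x$.

In $\Gamma(P,T,t)$ the payoff vector $(p(x,t),2,2)$ now occurs only when player 1 chooses $x$ and both A and B choose $t$. By (b) we can remove $x$ first. So by 2 no normal form contains this vector.

On the other hand, (a) and (b) give $\Gamma\Rightarrow_D^*\Gamma[Y,T]$. Continue to a normal form. By (c), A and B keep $t$, so $x$ must be removed at some point. Hence $x\in D(Y',T,p)$ for some $Y'\subseteq Y$, and (1) gives $x\in D(Y,T,p)$.

*Step 3. Statement 3 holds.*

Let $x\in D(P)$. If another strategy has the same row as $x$ in $P|T$, then $x$ is redundant there. Otherwise Step 2 applies with $Y=X$. So $D$ is hereditary.

Next, let $x,y\in D(P)$ have different rows. If another strategy has the same row as $x$, it is not $y$, so $x$ is redundant in $P-y$. Otherwise Step 2 applies with $T=\Omega$ and $Y=X\setminus\{y\}$. So $D$ has the exchange property. $\Box$

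Together with the axioms, being hereditary lets us carry a removal over to problems with quite different payoffs.

**Lemma 5.2 (Transfer).** *Let $D$ be standard and hereditary, and let $P=(X,\Omega,p)$. For $k=1,\dots,m$ let $\nu_k$ be a belief and let $w_k\in\mathcal L(\operatorname{supp}\nu_k)$. Define $P^*=(X,\{1,\dots,m\},p^*)$ by*
$$p^*(y,k):=\bigl(u(y,\nu_k),\ w_k(p(y,\cdot))\bigr).$$
*Then $D(P)\subseteq D(P^*)$.*

**Proof.** Write
$$w_k(z)=\sum_{\omega\in\operatorname{supp}\nu_k}\nu_k(\omega)\,w_{k\omega}(z(\omega)),$$
where the $w_{k\omega}$ are linear functionals on $\mathbb R^d$. We modify $P$ three times.

First, for each $k$ and each $\omega\in\operatorname{supp}\nu_k$ add two copies of $\omega$, called $(k,\omega,+)$ and $(k,\omega,-)$.

Second, replace each payoff vector $q$ by $(q_1,0,q)$ in the original states, and by $(q_1,w_{k\omega}(q),\pm q)$ in the state $(k,\omega,\pm)$. These maps are linear and injective, and they preserve the first coordinate.

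Third, for each $k$ add the mixture that gives weight $\nu_k(\omega)/2$ to each of the states $(k,\omega,\pm)$. In this new state $y$ receives $(p^*(y,k),0,\dots,0)$.

The first and third changes preserve the set of removable strategies by invariance, and the second by privacy. Now keep only the $m$ new mixtures. Since $D$ is hereditary, all of $D(P)$ remains removable. Finally, drop the zero coordinates by privacy. $\Box$

## 6 The Gap above Strict Dominance

**Theorem 6.1 (Gap).** *If $D$ is standard and hereditary, then $D=\mathit{SM}$ or $\mathit{NWM}\subseteq D$.*

**Proof.** If $x$ is strictly dominated by a mixed strategy, add that mixture as a pure strategy. Then $x$ is removable, and by invariance it was removable before. So $\mathit{SM}\subseteq D$.

Suppose that $x\in D(P)\setminus\mathit{SM}(P)$ for some $P$. Then $x$ is not redundant. By the minimax theorem it is a best reply to some belief $\mu$ (see Pearce [1984, Lemma 3]).

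We first reduce $P$ to a problem with two strategies and two states. Add a copy $e$ of an arbitrary state. In state $e$, raise the own payoff of every $y\ne x$ to a number $M$ that exceeds all own payoffs in $P$. By invariance and monotonicity $x$ is still removable.

Apply the Transfer Lemma 5.2 to the belief $\mu$ on the original states and the belief concentrated on $e$, with $w_1=w_2=0$. We obtain a problem in which $x$ is removable and the rows have the form
$$x:\ \bigl((\alpha,0),(\beta,0)\bigr),\qquad y\neq x:\ \bigl((\alpha_y,0),(M,0)\bigr),$$
where $\alpha_y\le\alpha$ and $\beta<M$. The second state shows that $x$ is not redundant. So by monotonicity $x$ is removable in the problem $P_0$ whose only other row is $((\alpha,0),(M,0))$.

Now let $Q$ be any problem in which a strategy $x'$ is nicely dominated by some $\sigma$, with set of ties $Z$. If $Z=\emptyset$, then $x'\in\mathit{SM}(Q)\subseteq D(Q)$.

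Otherwise choose $\delta>0$ smaller than $u(\sigma,\omega)-u(x',\omega)$ for all $\omega\notin Z$. Let $Q_0$ have the states of $Q$ and two strategies, $x'$ and $y'$. The row of $y'$ is that of $x'$, with the own payoff raised by $\delta$ outside $Z$.

The problem $Q_0$ arises from $P_0$ by repeating states and making a change allowed by privacy. Indeed, the own payoffs are related by a common positive factor and statewise constants. Further, on $Z$ all mixed strategies have the same payoff vector, while outside $Z$ no two of them do. So $x'\in D(Q_0)$, and $x'$ is not redundant in $Q_0$.

The row of $y'$ is $\preceq p(\sigma,\cdot)$. By monotonicity $x'$ is removable once $\sigma$ is added to $Q$ as a pure strategy. By invariance $x'\in D(Q)$. $\Box$

## 7 The Upper Bound

The main step concerns problems with payoff vectors in $\mathbb R^2$ and states $1,\dots,m$. We read a row of such a problem as a sequence $(u_1,v_1,\dots,u_m,v_m)$ and compare rows lexicographically.

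**Lemma 7.1 (Lexicographic Maximum).** *Let $D$ be standard and order independent, with $\mathit{NWM}\subseteq D$. If, in such a problem $Q$, the row of $x$ is lexicographically greater than that of every other strategy, then $x\notin D(Q)$.*

**Proof.** By the Characterization Theorem 5.1, $D$ is hereditary and has the exchange property. We use induction on $m$. Suppose that $x\in D(Q)$. As the unique lexicographic maximum, $x$ is not redundant.

Consider the rows of $Q$ that agree with the row of $x$ in the first $2m-1$ entries. Let $c$ and $c'$ be the least and the greatest of their last entries. Then $c'$ is the last entry of $x$. Let $\theta$ be the map on rows that replaces the last entry $v$ by $c+c'-v$.

Let $Q'$ be the problem whose strategies are the rows of $Q$ and their images under $\theta$, each taken once. We identify $x$ with its row. By monotonicity $x\in D(Q')$.

Applying $\theta$ to all rows of $Q'$ is a change allowed by privacy. It also amounts to renaming each strategy $y$ as $\theta y$. Hence $\theta x\in D(Q')$.

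Let $F$ be the set of rows of $Q'$ that agree with $x$ in the states $1,\dots,m-1$. We claim that $F\subseteq D(Q')$. Take $y\in F$. Since $\theta$ changes only the last entry, $u(y,m)\le u(x,m)$.

*Case 1.* $u(y,m)<u(x,m)$.

Then $y$ is nicely dominated by $x$, so $y\in D(Q')$.

*Case 2.* $u(y,m)=u(x,m)$.

Then the last entry of $y$ lies in $[c,c']$. So $y$ equals $x$ or $\theta x$, or it is a proper mixture of the two and hence redundant. Again $y\in D(Q')$.

The rows in $F$ are distinct. By the exchange property we can remove the members of $F\setminus\{x\}$ one after another, and the remaining members of $F$ stay removable throughout. Call the resulting problem $Q''$. Then $x\in D(Q'')$.

If $m=1$, then $x$ is the only strategy of $Q''$, which is a contradiction.

If $m>1$, then $x\in D(Q''|\{1,\dots,m-1\})$, since $D$ is hereditary. On these states every other row of $Q''$ differs from $x$ and coincides with a row of $Q$. It is therefore lexicographically smaller than $x$ there. This contradicts the induction hypothesis. $\Box$

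**Theorem 7.2 (Upper Bound).** *Every standard, order independent rule $D$ is contained in $\mathit{RWM}$.*

**Proof.** Since $\mathit{SM}\subseteq\mathit{RWM}$, by Theorems 5.1 and 6.1 we may assume that $\mathit{NWM}\subseteq D$.

Let $P$ have at least two strategies, and let $x\notin\mathit{RWM}(P)$. By the Duality Lemma 4.1, some scheme $(\mu_k,w_k)_{k\le m}$ without trade-offs selects $x$. Discard the steps equal to $(0,0)$. Then $\mu_1\neq0$, since $w_1\in\mathcal L(\emptyset)$.

Let $\nu_k$ be the belief proportional to $\mu_1+\dots+\mu_k$. Then $w_k\in\mathcal L(\operatorname{supp}\nu_k)$, so we can form the problem $P^*$ of the Transfer Lemma 5.2.

Take $y\ne x$, and let $k$ be the first step with $\ell_k(z_y)\neq0$. No step is a trade-off. So for $j<k$ both $U_{\mu_j}(z_y)$ and $w_j(z_y)$ are zero, while for $j=k$ one of them is zero and the other negative. Hence in $P^*$ the rows of $x$ and $y$ agree before state $k$, and in state $k$ the payoff vector of $x$ is lexicographically greater.

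By the Lexicographic Maximum Lemma 7.1, $x\notin D(P^*)$. By the Transfer Lemma, $x\notin D(P)$. $\Box$

Theorems 5.1, 6.1 and 7.2 together prove part 2 of the Main Theorem. In particular, every step of a standard, order independent rule is an $\mathit{RWM}$ step. So each of its normal forms contains a copy of the $\mathit{RWM}$ normal form of the same game.

The rule $\mathit{SM}$ is order independent (Apt [2004, Theorem 12.2]). We can now characterize the two classical rules.

**Corollary 7.3 (Classical Rules).** *Let $D$ be standard and order independent.*

1. *Suppose that $D(P)$ consists of the redundant strategies together with a set determined by the own payoffs alone. Then $D=\mathit{SM}$.*
2. *Suppose that each $x\in D(P)$ is also removable in a two-strategy problem consisting of $x$ and some $\sigma\in\Delta(X\setminus\{x\})$. Then $D=\mathit{SM}$ or $D=\mathit{NWM}$.*

**Proof.** For statement 1, suppose that $D\neq\mathit{SM}$. Then $D$ removes the nicely dominated row $((0,0),(0,0))$ against $((0,0),(1,0))$. By assumption it also removes it against $((0,1),(1,0))$. But $\mathit{RWM}$ does not, which contradicts Theorem 7.2.

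For statement 2, note that $\mathit{RWM}$ and $\mathit{NWM}$ agree on problems with two strategies. So $D\subseteq\mathit{NWM}$, and the Gap Theorem 6.1 applies. $\Box$

## 8 Generic Games

A **deterministic game form** is a map $g:S_1\times\dots\times S_n\to O$ into a finite set of outcomes. Utilities $v_1,\dots,v_n\in\mathbb R^O$ turn it into the game with payoffs $p_i=v_i\circ g$. Examples are deterministic voting rules and the strategic forms of game trees without chance moves.

Genericity of this kind is discussed by Marx and Swinkels [1997], and we claim no novelty for the next lemma. We include a proof of the form we need. Its rank argument goes back to Flanders [1962].

**Lemma 8.1 (Genericity).** *For every deterministic game form there is a closed null set $N\subseteq\mathbb R^O$ with the following property. If no $v_i$ lies in $N$, then $\mathit{WM}$ and $\mathit{NWM}$ agree for every player in every game obtained by removing strategies.*

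**Proof.** For a player $i$, a strategy $x\in S_i$ and non-empty sets $Y\subseteq S_i$ and $T\subseteq S_{-i}$, consider the matrix
$$A(v):=\bigl(v(g(y,\omega))-v(g(x,\omega))\bigr)_{y\in Y,\ \omega\in T}.$$
It is linear in $v$. Let $N$ consist of those $v$ that are not injective, or at which one of these finitely many matrices has less than its maximal rank. This is a finite union of proper algebraic sets.

Let $x$ be a weakly dominated strategy of player $i$ in a reduced game, and put $v:=v_i$. By averaging, choose a weakly dominating $\sigma$ whose set of ties $T$ is contained in that of every other weakly dominating mixture. If $T=\emptyset$, we are done. Otherwise put $Y:=\operatorname{supp}\sigma$.

By Farkas' Lemma, for each $\omega\in T$ there is a belief that gives weight to $\omega$ and to which $x$ is a best reply. Let $\mu$ be the average of these beliefs. Since $\sigma$ weakly dominates $x$, the support of $\mu$ is exactly $T$, and all $y\in Y$ are best replies to $\mu$. Thus
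$$\sigma^{\top}A(v)=0\qquad\text{and}\qquad A(v)\mu=0 .$$

We claim that $\sigma^{\top}A(v')\mu=0$ for every $v'\in\mathbb R^O$. Let $r$ be the rank of $A(v)$. Choose $r$ left and $r$ right vectors on which the bilinear form $A(v)$ has the identity matrix, and append $\sigma$ and $\mu$ to them. On these vectors the form $A(v+\varepsilon v')$ has determinant
$$\varepsilon\,\sigma^{\top}A(v')\mu+O(\varepsilon^2).$$
This determinant is zero for all $\varepsilon$ because $r$ is maximal, which proves the claim.

Take $v':=v^2$. For $\omega\in T$ the mean of $v(g(y,\omega))$ under $\sigma$ is $v(g(x,\omega))$. So the claim reads
$$\sum_{\omega\in T}\mu(\omega)\operatorname{Var}_{y\sim\sigma}v(g(y,\omega))=0 .$$
All these variances vanish. Since $v$ is injective, $g(y,\omega)=g(x,\omega)$ for all $y\in Y$ and $\omega\in T$. So $\sigma$ dominates $x$ nicely. $\Box$

Since $\mathit{NWM}\subseteq\mathit{RWM}\subseteq\mathit{WM}$, the Main Theorem yields the following.

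**Corollary 8.2 (Two Procedures).** *A standard, order independent rule either equals $\mathit{SM}$ or acts exactly as $\mathit{WM}$ throughout the elimination in every game given by a deterministic game form and utilities outside its set $N$.* $\Box$

## 9 More on the Axioms

The upper bound fails if any one axiom is dropped. Each rule below satisfies the other two axioms and is order independent by the Sufficiency Lemma 2.2, but is not contained in $\mathit{RWM}$.

**Without privacy.** Remove $x$ if some $\sigma\in\Delta(X\setminus\{x\})$ yields in every state a payoff vector lexicographically at least as large as that of $x$. This comparison is a partial order on rows that is compatible with mixtures and extends $\preceq$. So the rule is hereditary, invariant and monotone.

For the exchange property, substitute the mixture that dominates $y$ into the one that dominates $x$, and cancel the weight on $x$. This weight is less than 1 unless the two rows are equal. In a one-state problem the rule removes $(0,0)$ against $(0,1)$, which $\mathit{RWM}$ does not.

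**Without invariance.** Remove $x$ if it is redundant or is not a best reply to any single state. This rule is private and monotone. It retains $x$ iff $x$ is the unique lexicographic maximizer of the own payoff in some state followed by arbitrary linear functionals. So it is hereditary and has the exchange property, by the argument of Theorem 4.2. It removes the own payoffs $(2,2)$ against $(3,0)$ and $(0,3)$, although they are not weakly dominated.

**Without monotonicity.** Modify $E_0$ by requiring $\mu_1\ne0$ and using $\ell_k=-U_{\mu_k}+w_k$ for $k\ge2$. The result still removes the strictly dominated and the redundant strategies. The proof of Theorem 4.2 applies to it, except for the part on monotonicity. Consider the rows
$$a=((0,1),(2,0)),\qquad x=((0,0),(1,0)),\qquad b=((0,0),(0,0)).$$
To select $x$, the first belief must be concentrated on the first state, for otherwise $a$ wins. The first step that gives weight to the second state then favours $b$, and no earlier step separates $b$ from $x$. So $x$ is removed.

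Yet $x\notin\mathit{RWM}(P)$. In a witness $\sigma$ would have to use $a$, while $\rho$ could not.

## 10 Conclusions

The table summarizes the results. All rules in it are standard and include the removal of redundant strategies.

| Rule | Order independent | Place among the standard order independent rules | Order independence due to |
|---|---|---|---|
| $\mathit{SM}$ | yes | the least | Osborne and Rubinstein [1994], Apt [2004] |
| $\mathit{NWM}$ | yes | the least other than $\mathit{SM}$ | Marx and Swinkels [1997] |
| $E_r$, $1\le r<\infty$ | yes | an infinite chain | Section 4 |
| $\mathit{RWM}$ | yes | the greatest | Section 4 |
| $\mathit{WM}$ | no | | |

Two questions remain open. Theorem 5.1 gives an exact test for the standard rules between $\mathit{NWM}$ and $\mathit{RWM}$, but we have no explicit list of those that pass it. Also, the proof of that theorem adds players to the game. We do not know whether the upper bound holds for two-player games when order independence is assumed only for two-player games.
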